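# Valuation of hydroelectric plants on a common river: exponentially many troughs in the water value and PSPACE-hardness of the rents

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a single constant-head hydro plant, Horsley and Wrobel obtain the value of water by levelling the extremes of the electricity price, and they read the capacity rents off it. We show that this simplicity does not extend to plants which share a river. It fails even when the river is a tree, all inflows and capacities are constant, coasting is feasible, and all electricity is sold at one sinusoidal price. On a star of $2n+3$ plants, optimal operation can require $2^n$ swings of one reservoir per cycle, and the water value can have $2^{n-1}$ troughs. On general trees, it is PSPACE-hard to approximate the marginal value of a reservoir or a turbine, even within a factor exponential in the number of plants. Deciding, with a factor-two margin, whether a given expansion pays is PSPACE-complete. The examples use nonzero travel times and binary-encoded data of exponentially wide range. Spillage is either excluded, or allowed with a large constant added to the price.

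*Keywords:* Hydro cascades, water value, capacity rents, continuous linear programming, computational complexity.

*Mathematics Subject Classification:* Primary 90B05. Secondary 90C60, 90B10.

## 1 Introduction

Koopmans [9] proposed to guide investment in hydroelectric storage by the rents of its fixed inputs. Horsley and Wrobel [6] made this workable for a plant that sells at a given time-of-use price $p$. If $p$ is continuous and positive, and the inflow stays strictly between zero and the turbine capacity, they prove that the water value $\psi$ is unique. It is found by flattening the peaks and troughs of $p$, and the unit rent of the reservoir is the sum of its rises. With a sinusoidal price and a constant inflow, $\psi$ has at most one trough, and the plant changes its output at most four times a cycle.

Many plants, however, take their water from other plants. With constant heads, their joint operation is still a linear programme of the same kind. On a tree-shaped river there is not even a choice of route, so timing is the only decision. One might therefore expect some repeated levelling of prices to value the whole river.

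We show that no efficient procedure can do so in general, unless P = PSPACE. There are two results, both for a sinusoidal price and constant inflows.

- Let $2n+2$ plants discharge directly into one more. Their data can be chosen so that the lowest reservoir swings $2^n$ times per cycle in every optimal policy, and its water value has at least $2^{n-1}$ troughs. The travel times can be an arbitrarily small fraction of the cycle (Theorem 5).
- Any quantified Boolean formula can be turned, in polynomial time, into a river whose lowest plant has rents of at least $r$ if the formula is false, and at most $2^{-L}r$ if it is true. Here $L$ is prescribed in unary (Theorem 7). The bounds hold for both one-sided derivatives of profit, so the difficulty is not one of indeterminate values.

Since profit can be approximated in polynomial space, this settles the complexity of the investment decision (Corollary 9). These are worst-case results, with data of polynomial length but very different magnitudes. They do not preclude approximating total profit to a fixed relative accuracy.

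The operation problem is a cyclic form of a separated continuous linear programme [1]. For such programmes with bounded feasible sets and piecewise analytic data, Pullan [13] obtains solutions with finitely many pieces. Fleischer and Sethuraman [4] give an approximation scheme for fluid networks, and note that solutions of polynomial size were not known to exist. For one store in discrete time, Girard [5] computes exact marginal capacity values efficiently.

The closest lower bounds known to us concern flows over time. Zadeh [16] gives networks that need exponentially many augmentations, and Disser and Skutella [3] prove that computing the average arrival time of an earliest arrival flow is NP-hard. Bläsius, Feilhauer and Westenfelder [2] force exponentially many flow changes with time-dependent network data. Minimum-cost flow over time is NP-hard by Klinz and Woeginger [8], and PP-hard on a fixed graph by Kamiyama [7]. Those constructions use alternative routes, which a river tree does not have. PSPACE-hardness of periodic problems goes back to Orlin [12], for discrete decisions. Here the programme is linear.

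Section 2 sets up the model and Section 3 explains the mechanism informally. Sections 4 and 5 construct rivers whose optimal operation can be prescribed. Sections 6 and 7 give the main results, and Section 8 deals with spillage. Proofs are in the Appendix.

## 2 River technology and the operation programme

A *river* is a rooted tree of $N$ plants. Its root is the *mouth* and its leaves are *sources*. We write $j\to i$ if the discharge of plant $j$ enters the reservoir of plant $i$, which it does after a travel time $\tau_j\ge0$.

Plant $i$ has a local inflow $e_i\ge0$, a reservoir capacity $k_i>0$, a turbine capacity $K_i$, and a head $h_i>0$ (energy per unit of water). All are constant. Its *natural flow* is $\bar e_i:=e_i+\sum_{j\to i}\bar e_j$, and it *coasts* when it discharges at this rate. As the counterpart of [6, (20)], we assume that

$$0<\bar e_i<K_i\quad\text{for every } i. \tag{1}$$

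Spillage is excluded until Section 8. Every plant sells at the price

$$p(t)=2+\cos(2\pi t/T). \tag{2}$$

Let $\theta_i$ be the total travel time from $i$ to the mouth. We give the date $t$ to what happens at plant $i$ at calendar time $t-\theta_i$. This removes the delays from the constraints, and plant $i$ faces the price $p_i(t):=p(t-\theta_i)$. Its *turning points* are the *peak* $\theta_i$ and the *trough* $\theta_i+T/2$. Up to a common shift, any family of peaks can be realized: take $\tau_j=\theta_j-\theta_i$ modulo $T$ for $j\to i$.

A policy is described by cumulative discharges $Y_i$. These are Lipschitz functions on $\mathbb R$ with $Y_i(t)-\bar e_it$ of period $T$. Their additive constants determine the initial stocks, which are decision variables as in [6]. The cumulative inflow is $X_i(t):=e_it+\sum_{j\to i}Y_j(t)$, and the operation programme is:

$$\text{maximize } V(Y):=\sum_i h_iv_i(Y_i),\qquad v_i(Y_i):=\int_0^Tp_i\dot Y_i\,dt, \tag{3}$$

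$$\text{subject to } 0\le\dot Y_i\le K_i\ \text{ a.e.},\qquad 0\le s_i:=X_i-Y_i\le k_i. \tag{4}$$

The same programme makes sense for a forest. The quantity $\bar e_it-Y_i(t)$ is the total stock at and above $i$, so the feasible set is compact in the supremum norm $\|\cdot\|$. Integration by parts gives

$$v_i(Y_i)-v_i(W)=\int_0^Tg_i\,(Y_i-W)\,dt,\qquad g_i:=-\dot p_i,\qquad\int_0^T|g_i|\,dt=4. \tag{5}$$

The maximum, $\Pi$, is therefore attained. It is concave and nondecreasing in the capacities. Its one-sided partial derivatives with respect to them are the unit *rents*.

**Definition.** Periodic functions $\psi_i$ of bounded variation are *water values* for an optimal policy if:

1. $\psi_i$ rises only when $s_i=k_i$, and falls only when $s_i=0$.
2. For $j\to i$ and almost every date, $\dot Y_j=K_j$ if $h_jp_j+\psi_i>\psi_j$, and $\dot Y_j=0$ if $h_jp_j+\psi_i<\psi_j$. When $j$ is the mouth, $\psi_i$ is replaced by zero.

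These are the Kuhn–Tucker Conditions. Water values exist by the duality argument of [6, Proposition 3], since coasting with half-full reservoirs satisfies Slater's Condition.

**Notation.** For a plant with capacities $(K,k)$ and a cumulative inflow $X$, put

$$\overline Y[X](t):=\min_{u\le t}\{X(u)+K(t-u)\},\qquad \underline Y[X](t):=\max_{u\ge t}\{X(u)-K(u-t)\}-k. \tag{6}$$

These *envelopes* are familiar from network calculus [10]. Among functions with slopes in $[0,K]$, the first is the greatest one below $X$, and the second is the least one above $X-k$. Both are nonexpansive in $X$. The plant has a feasible discharge if and only if $\underline Y[X]\le\overline Y[X]$, that is,

$$X(t)-X(u)\le K(t-u)+k\quad\text{for all }u\le t. \tag{7}$$

A function satisfying (7) is called *passable* for $(K,k)$.

## 3 Heuristics for frequency doubling

A plant facing a falling price wants to discharge as early as possible. One facing a rising price wants to discharge as late as possible. Because of travel times, both kinds can compete for the same turbine downstream. If the heads differ greatly, the plant with the higher head has priority.

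Take a downstream plant with turbine capacity 59 and reservoir capacity 1. Suppose that high-priority tributaries send it a flow of 40, which rises to 60 on $[0,1]$ and $[8,9]$. Each of these two floods fills its reservoir, so any further tributary must shut down during them.

Add two tributaries, each with inflow 8 and turbine capacity 10. One faces a falling price: it stores water during the first flood and runs at capacity on $[1,5]$ to dispose of it. The other faces a rising price: it runs at capacity on $[4,8]$ to make room for the second flood. The flows are then as follows.

| Dates | $[0,1]$ | $[1,4]$ | $[4,5]$ | $[5,8]$ | $[8,9]$ |
|---|---|---|---|---|---|
| High priority | 60 | 40 | 40 | 40 | 60 |
| Early tributary | 0 | 10 | 10 | 8 | 0 |
| Late tributary | 0 | 8 | 10 | 10 | 0 |
| Total | 60 | 58 | 60 | 58 | 60 |

A third flood has appeared halfway between the first two. A further pair of smaller tributaries halves the gaps again, and so on. The resulting star acts as a clock. Clocks can run through all the assignments of Boolean variables, and the minimum and maximum in (6) can evaluate the quantifiers.

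Strict priority is only a limiting case. Much of the proof consists in showing that heads of polynomial length approximate it closely enough.

## 4 Clocks, gates and the reference policy

**Definition.** A *clock* has a depth $d\ge1$, a period $P$, a flood length $0<F\le P/4$, a height $M>0$ and an origin $a$. Put

$$P_j:=2^{d-j}P,\qquad R_d:=2M,\qquad R_{j-1}:=2R_j(P_j+F)/F. \tag{8}$$

Its *floods* are the intervals $[a+qP,\,a+qP+F]$ for $q=0,\dots,2^d$. The union of those with $q$ divisible by $2^{d-j}$ is $\Phi_j$. Its *pulses* are the intervals $[a+qP,\,a+qP+2F]$, and its *window* is $[a-P,\,a+P_0+P]$. The clock consists of $2d+2$ sources that discharge into one *outlet*:

| Plants | Local inflow | Turbine | Reservoir |
|---|---|---|---|
| Two *seeds* (stage 0) | $R_0$ | $2R_0$ | $R_0F$ |
| Two sources of stage $j$, for $1\le j\le d$ | $R_jP_j/F$ | $R_{j-1}/2$ | $2R_jP_j$ |
| Outlet | $0$ | $H:=3R_0-M$ | $MF$ |

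The seeds have their peaks at the midpoints of the first and last floods. In each later stage, one source is marked *early* and the other *late*. The outlet is marked early. The *base* of the clock is $B:=H-M$.

At stage $j$, turbine capacity exceeds inflow by $R_j$. The outlet's natural flow is $B-\sum_{j=1}^dR_j\le B-2M$. So (1) holds.

**Definition.** A *circuit* is a forest built from clocks by successively adding *gates*. A gate is a plant that is fed by some of the current roots and has no local inflow. It satisfies (1), its reservoir capacity is the total reservoir capacity upstream, and it is marked early or late. A circuit may also contain a *probe*, which is an isolated source satisfying (1), with a prescribed peak.

All data are rational. It remains to choose the cycle and the peaks of the marked plants. Number the plants so that each follows those upstream, and so that the sources of each clock come in order of stage. Choose integers $z$ and $\ell$ such that $[-z,z]$ contains the probe's peak and each clock's interval $[a-P_0,a+2P_0]$, and

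$$\ell\ge\frac{\sum_jk_j}{\min_i\min\{\bar e_i,\,K_i-\bar e_i\}}.$$

Put $G:=4(z+(N+1)\ell)$. Let $T$ be any multiple of $2G$ with $T\ge4(N+1)G$, and set

$$\theta_i:=-iG\ \text{ if $i$ is early},\qquad\theta_i:=iG\ \text{ if $i$ is late}. \tag{9}$$

Modulo $T$, the turning points of marked plants are distinct multiples of $G$, none equal to $0$ or $T/2$. On the *core* $[-G/2,G/2]$, early plants face falling prices and late plants face rising prices. Floods, and the intervals defined next, recur with period $T$.

The *peak ramp* of plant $i$ is the interval of length $k_i/(K_i-\bar e_i)$ centred at its peak. Its *trough ramp* is the interval of length $k_i/\bar e_i$ centred at its trough. The rest of the cycle consists of a *falling stretch*, on which $g_i>0$, and a *rising stretch*, on which $g_i<0$.

**Definition.** The *reference policy* $Y^*$ is defined from upstream down. The function $Y_i^*$ equals $\overline Y[X_i^*]$ on the falling stretch, equals $\underline Y[X_i^*]$ on the rising stretch, and is affine on each ramp. There is one exception. A source of stage $j\ge1$ shuts down on every flood in its clock's $\Phi_{j-1}$. To compensate, it runs at capacity for a time $P_j$, just after the flood if it is early, and just before the flood if it is late.

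**Lemma 1 (Reference policy and clock output).**

1. *The reference policy is feasible. Within $2\ell$ of its turning points, each plant receives its natural flow. It goes from full to empty at rate $\dot Y_i^*=K_i$ on its peak ramp, and from empty to full at rate $\dot Y_i^*=0$ on its trough ramp. All plants coast at distances of $G/4$ or more from the multiples of $G$.*
2. *A clock's outlet discharges at rate $B+M$ on its pulses, at rate $B$ on the rest of its window, and at most at rate $B$ on the rest of the core.*

## 5 Enforcing the reference policy by the heads

Fix a circuit. Let $\Gamma\ge2$ be an integer bounding $N$, $T$ and the number of floods of each clock. Let it also bound all the numbers $k_i$, $K_i$, $\bar e_i$, $K_i-\bar e_i$, $F$, $M$ and their reciprocals. *Every constant $C,C_1,C_2$ in this section and its proofs can be taken to be a power of $\Gamma$ with an absolute exponent.* These constants therefore have polynomial length.

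A sequence $(Y_1,\dots,Y_i)$ is *admissible* if these plants satisfy (4) and, for each clock, the sum of the $Y_j$ over its sources $j\le i$ is passable for its outlet. Every initial segment of a feasible policy is admissible, because the omitted discharges are nonnegative. A *continuation* of an admissible sequence is a next term that keeps it admissible.

**Lemma 2 (Repair).** *There is a $C_1$ with the following property. Suppose that $(Y_1,\dots,Y_{i-1})$ is admissible and $\sum_{j<i}\|Y_j-Y_j^*\|\le\delta$, where $0<\delta\le1/C_1$. Then:*

1. *Some continuation $W$ satisfies $\|W-Y_i^*\|\le C_1\delta$, and has $\dot W=\dot Y_i^*$ on both ramps except within $C_1\delta$ of their ends.*
2. *Every continuation satisfies $Y_i\le Y_i^*+2\delta$ on the falling stretch and $Y_i\ge Y_i^*-2\delta$ on the rising stretch.*

**Lemma 3 (Improvement).** *There is a $C_2\ge C_1$ with the following property. In the setting of Lemma 2, let $Y_i$ be a continuation with $D:=\|Y_i-Y_i^*\|$ between $C_2\delta$ and $1/C_2$. Then some continuation $\hat Y_i$ satisfies*

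$$\|\hat Y_i-Y_i^*\|\le D\quad\text{and}\quad v_i(\hat Y_i)\ge v_i(Y_i)+D^2/C_2.$$

Here "between" means $C_2\delta\le D\le1/C_2$. It matters that the lower bound is linear in $\delta$. A bound of order $\sqrt\delta$, iterated over the plants, would lead to heads of exponential length.

**Proposition 4 (Rigidity).** *Given a circuit and a rational $\rho>0$, one can compute in polynomial time positive rational heads and a rational $\zeta>0$ such that every feasible policy with $\max_i\|Y_i-Y_i^*\|>\rho$ earns at most $\Pi-\zeta$.*

## 6 Operation and water value on a star

We say that a function $\psi$ has *at least $m$ troughs* if a cycle contains $m$ disjoint intervals, each containing dates $t<t'<t''$ with $\psi(t')<\min\{\psi(t),\psi(t'')\}$.

**Theorem 5 (Exponentially many swings and troughs).** *For every $n\ge1$ and $\varepsilon>0$ there is a river satisfying (1), with the price (2), in which $2n+2$ sources discharge directly into the mouth with travel times below $\varepsilon T$, and for which every optimal policy has these properties:*

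1. *The mouth's stock goes from below one quarter of capacity to above three quarters, and back, at least $2^n$ times per cycle.*
2. *In every system of water values, the mouth's value has at least $2^{n-1}$ troughs.*

*Both properties persist under all sufficiently small changes of the inflows, capacities, heads and travel times.*

So any method that lists the pieces of an optimal policy, or of the water value, needs exponentially many steps. By the last assertion, this does not depend on exact coincidences in the data.

## 7 Marginal capacity values

A *formula* means a closed quantified Boolean formula $Q_nx_n\cdots Q_1x_1\,\chi$, with $n\ge1$ and $\chi$ in conjunctive normal form. Deciding its truth is PSPACE-complete [15]. Rivers are encoded by rational data written in binary.

**Lemma 6 (Evaluation of a formula).** *From a formula one can compute, in polynomial time, a circuit with a single root and rationals $\beta>0$, $t_0$ and $t_1=t_0+2^n$ with the following property. The root's reference discharge over $[t_0,t_1]$ equals $\beta$ if the formula is true, and is at least $\beta+1$ if it is false. This remains so when a probe is added and $z,\ell,G,T$ are chosen anew.*

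**Theorem 7 (Hardness of the rents).** *From a formula and an integer $L\ge1$ given in unary, one can compute in polynomial time a river satisfying (1), with the price (2), and rationals $r,\Delta>0$. The number of plants does not depend on $L$. For each of the two capacities of the mouth:*

1. *If the formula is false, both one-sided derivatives of $\Pi$ with respect to that capacity are at least $r$, and enlarging it by $\Delta$ gains at least $r\Delta$.*
2. *If the formula is true, both derivatives lie in $[0,2^{-L}r]$, and enlarging it by $\Delta$ gains at most $2^{-L}r\Delta$.*

*Hence, for every fixed polynomial $q$, it is PSPACE-hard to approximate either rent within a factor $2^{q(N)}$ on rivers of $N$ plants.*

**Proposition 8 (Profit in polynomial space).** *For a river satisfying (1), with the price (2), $\Pi$ can be computed to within $2^{-L}$ in space polynomial in $L$ and the length of the data.*

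**Corollary 9 (The investment decision).** *Given such a river, an increment to one of its capacities and a rational $c>0$, it is PSPACE-complete to distinguish a gain of at least $2c$ from a gain of at most $c$.*

*Comment:* The proofs apply unchanged to the symmetric triangular price with the same extremes as (2). The results therefore hold for piecewise linear prices too.

## 8 The case of spillage

Now let each plant spill at any bounded nonnegative rate. Spilt water earns nothing at that plant, and it travels downstream like the turbine's discharge.

**Proposition 10 (Spillage).** *Theorems 5 and 7 remain true when spillage is allowed, if a suitable constant is added to the price (2). In Theorem 7, this constant is computable in polynomial time.*

## 9 Conclusions

The water value of a single plant is a flattened copy of the electricity price. Once plants compete for a turbine downstream, it can oscillate exponentially more often than the price. Its calculation is then no longer a matter of levelling, and the capacity rents are PSPACE-hard to approximate. Neither uncertainty, nor variable heads, nor indivisibilities are needed for this.

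An efficient extension of [6] to rivers must therefore restrict the data or accept an additive error, unless P = PSPACE. Our constructions need confluences and travel times. They leave open the cases of a single chain of plants and of a tree with no delays.

## A Proofs

**Proof of Lemma 1 (Reference policy and clock output).** For a source, the envelopes are $e_it$ and $e_it-k_i$, so the claims about its ramps are immediate. At stage $j\ge1$, a shutdown withholds $e_iF=R_jP_j=k_i/2$, and the compensating run releases the same amount. These episodes do not overlap, since they last $F+P_j$ and recur at intervals of $2P_j$. So all sources are feasible. Their stocks are at most $k_i/2$ on the falling stretch and at least $k_i/2$ on the rising stretch.

Fix a clock. We claim that its stages $0,\dots,j$ together discharge at rate $3R_0$ on $\Phi_j$, and at most at rate $3R_0-R_j$ elsewhere, with equality on the rest of the window. For $j=0$ this holds because the seeds' peak ramps are the two floods of $\Phi_0$.

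Let $j\ge1$, and let consecutive floods of $\Phi_{j-1}$ start at $b$ and $b+2P_j$. The early source runs at capacity on $[b+F,b+F+P_j]$, and the late source on $[b+P_j,b+2P_j]$. The overlap is exactly the new flood. So the pair discharges at rate $0$ on $\Phi_{j-1}$ and at rate $R_{j-1}$ on $\Phi_j\setminus\Phi_{j-1}$. At all other dates, at most one of the two exceeds its inflow, so their total is at most $R_{j-1}-R_j$. On the rest of the window, one runs at capacity and the other coasts, which gives equality. The claim follows.

The outlet's inflow rate is therefore $H+M$ on the floods, and at most $H-M$ elsewhere. Any rate $x$ with these upper bounds satisfies, on every interval $J$,

$$\int_J(x-H)\,dt\le M\big(|J\cap\Phi_d|-|J\setminus\Phi_d|\big).$$

Floods have length $F$ and are separated by at least $3F$. So the right side is negative if $J$ meets two or more floods, and it never exceeds $MF$. Thus the outlet's inflow is passable. We also record that, for $0<\eta\le F$,

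$$\int_J(x-H)\,dt\le M(F-\eta)\quad\text{unless $J$ lies within $\eta$ of a single flood.} \tag{10}$$

A gate's inflow is passable under *every* feasible upstream policy. This is because $X_i(t)-\bar e_it$ oscillates by at most the upstream reservoir capacity, and $\bar e_i<K_i$.

For any plant, the same bound on the oscillation shows that the extrema in (6) are attained within $\ell$ of $t$. If the inflow is natural on $[t-\ell,t+\ell]$, the two envelopes at $t$ are $X_i(t)$ and $X_i(t)-k_i$.

Now use induction on $i$. The hypothesis is that plant $i$ is feasible and coasts, except within $z+i\ell$ of $0$, of $T/2$, and of the turning points of marked plants at or above $i$. Sources satisfy this. Any other plant has its turning points at a distance of at least $G$ from the points listed for its upstream plants. Since $z+N\ell<G/4$, its inflow is natural within $2\ell$ of its turning points. Its ramps, whose lengths are at most $\ell$, therefore join the two envelopes with slopes $K_i$ and $0$. Passability gives feasibility on the stretches. The envelopes spread a departure from natural flow by at most $\ell$. This completes the induction and proves Part 1.

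On the core, the outlet's stock is $\max_{u\le t}\int_u^t(\dot X_i^*-H)$. It rises from $0$ to $MF$ on each flood, returns to $0$ in the next $F$ units of time, and is otherwise zero. The outlet thus discharges $H=B+M$ on the pulses and passes its inflow at other dates. This proves Part 2. ∎

**Proof of Lemma 2 (Repair).** *Gates, outlets and the probe.* The inflow $X_i$ is passable, and $\|X_i-X_i^*\|\le\delta$. Every continuation lies between the envelopes of $X_i$, which are within $\delta$ of those of $X_i^*$. This gives Part 2.

Let $W$ be the pointwise median of $\underline Y[X_i]$, $Y_i^*$ and $\overline Y[X_i]$. It is a continuation, and it is within $\delta$ of $Y_i^*$. On a ramp, the reference envelopes are $X_i^*-k_i$ and $X_i^*$, and the reference stock moves at a speed of at least $1/\Gamma$. So $W=Y_i^*$ there, except within $\Gamma\delta$ of the ends. This gives Part 1.

*Sources of a clock: Part 2.* The assertion follows from the stock bounds, except during a shutdown or a compensating run. Let $i$ be of stage $j\ge1$, and let $[b,b+F]$ be a flood in $\Phi_{j-1}$. Over this flood, the earlier stages have a reference discharge of $HF+MF$. Their actual discharge is smaller by at most $2\delta$. Admissibility therefore gives $Y_i(b+F)-Y_i(b)\le2\delta$.

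If $i$ is early, then on $[b,b+F+P_j]$,

$$Y_i(t)\le e_ib+2\delta+K_i(t-b-F)^+=Y_i^*(t)+2\delta.$$

If $i$ is late, then on $[b-P_j,b+F]$,

$$Y_i(t)\ge e_i(b+F)-k_i-2\delta-K_i(b-t)^+=Y_i^*(t)-2\delta.$$

*Sources of a clock: Part 1.* Put

$$\eta:=\frac{2\delta}{\min\{M,e_i\}},\qquad\gamma:=4\eta K_i(2^d+1).$$

For $C_1$ large enough, $\eta\le F/2$ and $\gamma\le\min\{k_i/4,\,K_i-e_i,\,2M\}$. Obtain $W$ from $Y_i^*$ in three steps.

1. Shorten both ramps symmetrically, coasting instead, so that they take the stock between $\gamma$ and $k_i-\gamma$. This raises the stock by $\gamma$ on the falling stretch and lowers it by $\gamma$ on the rising stretch. The stock now lies in $[\gamma,k_i-\gamma]$ throughout.
2. Shut the turbine within $\eta$ of each endpoint of each flood of this clock. This withholds a volume of at most $\gamma$.
3. Release that volume uniformly over $[G/2,G/2+1]$, where all plants coast in the reference policy.

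The last two steps change the stock by at most $\gamma$. So $W$ satisfies (4), and $\|W-Y_i^*\|\le2\gamma$. The ramps are altered only within $\max\{\eta,\Gamma\gamma\}$ of their ends.

It remains to check passability. Let $x$ be $\dot W$ plus the *reference* rates of the clock's sources that precede $i$. The rate $\dot W$ exceeds $\dot Y_i^*$ only on the trough ramp and in Step 3. At those dates, $x$ is at most the outlet's natural flow plus $\gamma$, and hence at most $H-M$. So $x\le H+M$ on floods and $x\le H-M$ elsewhere.

Replacing the preceding reference rates by the actual ones adds at most $2\delta$ to the integral over any interval $J$. There are three cases.

- If $J$ does not lie within $\eta$ of a single flood, (10) gives $\int_J(x-H)\le MF-2\delta$.
- If $J$ lies within $\eta$ of a flood on which $\dot Y_i^*=0$, then $\dot W=0$ on $J$. The required inequality holds because $(Y_1,\dots,Y_{i-1})$ is admissible.
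- Otherwise $J$ lies within $\eta$ of a flood on which $\dot Y_i^*\ge e_i$. On the first and last $\eta$ units of that flood, $x\le H+M-e_i$. Hence $\int_J(x-H)\le MF-2\eta\min\{M,e_i\}\le MF-2\delta$.

So $W$ is a continuation. ∎

The next proof uses a truncation that is standard for difference constraints; see the translation submodularity in [11].

**Proof of Lemma 3 (Improvement).** Take $W$ from Lemma 2, and shorten each ramp by $C_1\delta$ at both ends. For $C_2$ large, at least half of each ramp remains. Call the two closed intervals between the shortened ramps the *falling arc* and the *rising arc*. Each has length at least 1. They are at a distance of at least $1/(4\Gamma^2)$ from the turning points, so $|g_i|\ge1/C$ on them.

Put $w:=Y_i-W$, which is $K_i$-Lipschitz. By Lemma 2, $w\le C\delta$ on the falling arc and $w\ge-C\delta$ on the rising arc. Choose $C_2$ so large that $C\delta$ and $C_1\delta$ are at most $D/4$. Then $\|w\|\ge3D/4$.

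Suppose first that $\max w\ge3D/4$. Set

$$\varphi:=(w-D/2)^+,\qquad\hat Y_i:=Y_i-\varphi=\min\{Y_i,\,W+D/2\}.$$

With the preceding plants fixed, the rate and passability constraints all have the form $Y_i(t)-Y_i(u)\le\text{const}$. Such constraints are preserved by adding constants and by taking pointwise minima or maxima. Also, $\hat Y_i$ lies pointwise between $Y_i$ and $W$. So it meets the stock bounds and is within $D$ of $Y_i^*$. It is thus a continuation, and by (5) its gain is $-\int_0^Tg_i\varphi\,dt$.

On the falling arc, $\varphi=0$. On the shortened peak ramp, $\dot W=K_i$, so $\varphi$ is nonincreasing. There $g_i$ is odd about the midpoint, and negative before it. This ramp therefore contributes a nonnegative amount to the gain. On the shortened trough ramp, $\dot W=0$, so $\varphi$ is nondecreasing. The signs of $g_i$ are reversed, and the contribution is again nonnegative.

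These monotonicities also show that $\varphi$ attains its maximum, which is at least $D/4$, on the rising arc. For $C_2$ large, it follows that $\varphi\ge D/8$ on a subinterval of that arc of length $D/(8K_i)$. The gain is therefore at least $D^2/(64CK_i)$, and this is at least $D^2/C_2$ for $C_2$ large.

If instead $\min w\le-3D/4$, take $\varphi:=(-w-D/2)^+$ and $\hat Y_i:=Y_i+\varphi=\max\{Y_i,W-D/2\}$. The gain is $\int_0^Tg_i\varphi\,dt$. The same argument applies with the arcs exchanged and both monotonicities reversed. ∎

**Proof of Proposition 4 (Rigidity).** We may decrease $\rho$ so that $\rho\le1/C_2$. Put

$$\rho_i:=\rho\,(2C_2)^{i-N},\qquad\xi:=\frac{\rho_1^2}{32C_2},\qquad h_i:=\xi^i,\qquad\zeta:=\frac{h_N\rho_1^2}{2C_2}.$$

These numbers have polynomial length, and $\sum_{j<i}\rho_j\le\rho_i/C_2$.

Let $\mathcal N$ be the compact set of feasible policies with $\|Y_i-Y_i^*\|\le\rho_i$ for all $i$. It contains $Y^*$. Call $Y\in\mathcal N$ a *boundary policy* if equality holds for some $i$.

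Given such $Y$ and $i$, keep the plants before $i$ unchanged. Improve $Y_i$ by Lemma 3, with $\delta=\rho_i/C_2$. Then replace each later $Y_j$ in turn by the continuation from Lemma 2, with $\delta=\rho_j/C_2$. The resulting policy is in $\mathcal N$. By (5), profit has increased by at least

$$\frac{h_i\rho_i^2}{C_2}-8\sum_{j>i}h_j\rho_j\ \ge\ h_i\left(\frac{\rho_1^2}{C_2}-16\xi\right)\ \ge\ \zeta.$$

Let $Y^\circ$ maximize $V$ on $\mathcal N$. Every boundary policy earns at most $V(Y^\circ)-\zeta$, so $Y^\circ$ is not one. If a feasible $Y$ lies outside $\mathcal N$, the segment from $Y^\circ$ to $Y$ contains a boundary policy. Since $V$ is affine, $V(Y)\le V(Y^\circ)-\zeta$. Hence $V(Y^\circ)=\Pi$, and the assertion follows. ∎

**Proof of Theorem 5 (Exponentially many swings and troughs).** Take a single clock with $d=n$, $P=4$, $F=M=1$ and $a=0$. Choose $T>2NG/\varepsilon$. The outlet is plant $N$, and by (9) it has the earliest peak. The travel times $\theta_j-\theta_N$ are therefore positive and at most $2NG$.

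Apply Proposition 4 with a small $\rho$. In an optimal policy, the outlet's stock is within $N\rho$ of its reference stock. The latter goes from empty to full and back on each of the $2^n+1$ pulses. This proves Part 1 once $N\rho<1/4$.

For Part 2, let $\psi$ be the outlet's water value, and let $i$ and $j$ be the early and late sources of stage $n$. Fix a flood $[b,b+1]$ in $\Phi_{n-1}$. For $\rho$ small, the stock of $i$ is strictly between its bounds on $[b+\frac13,b+2]$, and so is that of $j$ on $[b-1,b+\frac23]$. Hence $\psi_i$ and $\psi_j$ are constant on these respective intervals.

Each of the two sources discharges at most $2\rho$ over $[b+\frac13,b+\frac23]$. For $\rho$ small, both are therefore below capacity on a common set of dates $t'$ of positive measure in that interval. Likewise, $i$ has a positive discharge on a set of dates $t''\in(b+1,b+2)$ of positive measure, and $j$ on such a set of dates $t\in(b-1,b)$. Choosing dates at which the Kuhn–Tucker Conditions hold gives

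$$h_ip_i(t')+\psi(t')\le h_ip_i(t'')+\psi(t''),\qquad h_jp_j(t')+\psi(t')\le h_jp_j(t)+\psi(t).$$

On the core, $p_i$ is strictly decreasing and $p_j$ is strictly increasing. So $\psi(t')<\min\{\psi(t),\psi(t'')\}$. There are $2^{n-1}+1$ such floods, and their intervals $[b-1,b+2]$ are disjoint.

Finally, let a sequence of data converge to those just constructed. By the Arzelà–Ascoli Theorem, any sequence of corresponding optimal policies has a subsequence converging locally uniformly to a feasible policy. That limit is optimal. Indeed, every feasible policy for the limiting data can be approximated by feasible policies for nearby data: mix it with half-full coasting, and adjust its rates by the changes in the natural flows. So all optimal policies for nearby data are close to $Y^*$ on the core. This closeness and the strict monotonicity of the prices near the floods are all that the preceding arguments use. ∎

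**Proof of Lemma 6 (Evaluation of a formula).** Add a new variable $x_{n+1}$ to every clause as a positive literal. An integer $q\in[0,2^{n+1})$ represents the assignment in which $x_j$ is its binary digit of weight $2^{j-1}$.

Let $f_0(q)$ be minus the number of violated clauses. For $1\le j\le n$, let $f_j(q)$ be the minimum of $f_{j-1}(2q)$ and $f_{j-1}(2q+1)$ if $Q_j=\forall$, and their maximum if $Q_j=\exists$. Then $f_n(1)=0$. Also, $f_n(0)=0$ if the formula is true, and $f_n(0)\le-1$ if it is false.

For each $j=0,\dots,n$ we construct a forest whose roots have a total cumulative reference discharge $S_j$ satisfying

$$S_j(u_j+2^jq)=\alpha_j+\beta_jq+f_j(q)\quad\text{for }0\le q<2^{n+1-j}. \tag{11}$$

Here $0<u_j<2^j$ and $\beta_j>0$. The value of $\alpha_j$ will not be needed. Every clock is given an origin and a depth $O(n)$ such that its window contains $[-2^{n+2},2^{n+2}]$. At the dates in (11), the extrema in (6) are attained in the core, where Part 2 of Lemma 1 applies.

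*Clauses.* For a clause with $c$ literals, take $c+1$ clocks of height 4. For a literal on $x_j$, the clock has period $2^j$. Its pulses, of length $2^{j-1}$, cover the slots $[q,q+1]$ in which the literal is false. The last clock has period 1 and pulses $[q,q+\frac12]$.

Feed these clocks into an early gate whose turbine capacity is the sum of their bases plus $4c+2$. The gate's inflow exceeds this capacity by 2 when all its clocks pulse. At other dates in the core, it falls short by at least 2. Any stock built up in the first half of a slot is thus gone by the end of the slot. The stock at $q+\frac12$ is 1 if $q$ violates the clause, and 0 otherwise.

For each occurrence of a literal, add one more clock as a separate root. It has the same period and height, but pulses when the literal is true. On $[0,2^{n+1}]$, the two complementary clocks have a constant total rate. The clocks of period 1 have cumulative discharges at $q+\frac12$ that are affine in $q$. Since a gate's cumulative discharge is its cumulative inflow less its stock, (11) holds for $j=0$ with $u_0=\frac12$. The number $\beta_0$ is the sum of $B+2$ over all the clocks so far.

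*Quantifiers.* Assume (11) for $j-1$. Write $A:=2^{j-1}$ and $\beta:=\beta_{j-1}$. Let $\mu$ be the total turbine capacity of the current roots, and put $m:=3(\mu+\beta/A)$. The dates in (11) come in pairs

$$t_q:=u_{j-1}+2qA,\qquad t_q':=t_q+A.$$

Add a clock of period $2A$, pulse length $A/2$ and height $2m$, and let $B$ be its base. Its pulses begin at the dates $t_q$ if $Q_j=\forall$, and end at the dates $t_q'$ if $Q_j=\exists$. Feed it, with all the current roots, into a gate with turbine capacity

$$K:=B+m+\beta/A.$$

This exceeds the natural flow, which is at most $B+\mu$. Mark the gate early if $Q_j=\forall$, and late if $Q_j=\exists$.

Let $X$ be the gate's cumulative reference inflow, and put $Z(t):=X(t)-Kt$. Since $|\dot S_{j-1}-\beta/A|\le m/3$, the slope of $Z$ lies in $[2m/3,4m/3]$ on the new pulses. It is at most $-2m/3$ on the rest of the core. From the start of one pulse to the start of the next, $Z$ therefore changes by at most

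$$\frac{4m}{3}\cdot\frac A2-\frac{2m}{3}\cdot\frac{3A}{2}<0.$$

The same holds from the end of one pulse to the end of the next. Also, $[t_q,t_q']$ contains exactly one pulse, so the choice of $K$ gives

$$Z(t_q')-Z(t_q)=f_{j-1}(2q+1)-f_{j-1}(2q)=:D_q.$$

If $Q_j=\forall$, it follows that the minimum of $Z$ up to $t_q'$ is attained at $t_q$ or $t_q'$. By (6),

$$S_j(t_q')=X(t_q')-D_q^+.$$

If $Q_j=\exists$, the maximum of $Z$ from $t_q$ onwards is attained at $t_q$ or $t_q'$. With $k$ the gate's reservoir capacity,

$$S_j(t_q)=X(t_q)-k+D_q^+.$$

Up to terms affine in $q$, the right sides are $f_{j-1}(2q+1)-D_q^+$ and $f_{j-1}(2q)+D_q^+$. These are the required minimum and maximum. So (11) holds with $\beta_j=2\beta+2AB+mA$. In the first case $u_j=u_{j-1}+A$, and in the second $u_j=u_{j-1}$.

For the statement of the lemma, take $u_n$ and $u_n+2^n$ as the two dates, and $\beta_n$ as $\beta$. The discharge between these dates is $\beta_n-f_n(0)$.

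There are polynomially many clocks, each with $O(n)$ plants. By (8), each clock's data exceed its height by a factor of at most $2^{O(n^2)}$. Over the $n$ quantifier steps, all lengths thus remain polynomial. Nothing in the argument depends on the permitted choice of $z,\ell,G,T$. ∎

**Proof of Theorem 7 (Hardness of the rents).** Take the circuit of Lemma 6. Let $\mu$ be the turbine capacity of its root, let $S$ be the root's cumulative reference discharge, and put $A:=2^n$.

Add a probe with inflow 1, turbine capacity $\mu+4$, reservoir capacity $(\mu+3)A$, and peak $(t_0+t_1)/2$. Its peak ramp is $[t_0,t_1]$. Apply Proposition 4 to this forest with $\rho=1/32$, obtaining the heads and $\zeta$. Let $\Pi_0$ be the forest's maximum profit.

Now let the root and the probe discharge into a mouth with no local inflow, with its peak at 0, and with

$$K:=\mu+3,\qquad k:=\beta+A+\tfrac12.$$

Its natural flow is below $\mu+1$, so (1) holds. Its head $h$ is chosen below. Its total discharge is fixed by the natural flow, so at any capacities its revenue lies between 0 and $\omega:=3hT(\mu+1)$. A policy of the forest extends to the river exactly when its total discharge is passable for the mouth.

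Under the reference policy, the mouth's inflow rate exceeds $K$ by $\dot S+1$ on $[t_0,t_1]$. On the rest of the cycle it is at most $K-2$. In checking (7), intervals shorter than $T$ suffice, because a whole cycle contributes a negative excess. So the least reservoir capacity that passes this inflow is

$$S(t_1)-S(t_0)+A. \tag{12}$$

Let $\Delta$ be $\mu+1$ plus the total reservoir capacity of the forest. Enlarging either capacity of the mouth by $\Delta$ makes every feasible policy of the forest passable. The profit is then at least $\Pi_0$. Put $r:=\zeta/(2\Delta)$, and choose $h$ so that

$$8A\omega=2^{-L}r.$$

In particular, $\omega\le\zeta/2$. All these numbers are computable in polynomial time.

*Suppose that the formula is false.* Then (12) is at least $k+\frac12$. A policy within $\rho$ of the reference changes the mouth's inflow over any interval by at most $4\rho=\frac18$, so it is not passable. By Proposition 4,

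$$\Pi\le\Pi_0-\zeta+\omega\le\Pi_0-\zeta/2.$$

Enlarging either capacity by $\Delta$ therefore gains at least $\zeta/2=r\Delta$. By concavity, both one-sided derivatives are at least $r$.

*Suppose that the formula is true.* Then (12) equals $k-\frac12$. Lowering the turbine capacity by $1/(8A)$ preserves (1) and raises this requirement by $\frac18$. Passing from the reference policy to an optimal policy of the forest raises it by at most another $\frac18$. Hence

$$\Pi_0\le\Pi\le\Pi_0+\omega$$

whenever the mouth's capacities are at least $K-1/(8A)$ and $k-\frac14$. By monotonicity and concavity, all the one-sided derivatives in question lie in $[0,8A\omega]=[0,2^{-L}r]$. The bound on the gain follows by concavity.

For the last assertion, take $L>2q(N)$. An estimate within a factor $2^{q(N)}$ then separates the two cases. ∎

**Proof of Proposition 8 (Profit in polynomial space).** Divide the cycle into $2^b$ equal cells. Replacing each $Y_i$ by its linear interpolant preserves (4), because the local inflows are constant. By (5), it changes profit by at most $4T2^{-b}\sum_ih_iK_i$. A polynomially large $b$ makes this less than $2^{-L-1}$. Rounding the average prices on the cells to polynomially many digits adds an error of at most $2^{-L-1}$.

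The resulting programme is a network flow problem, with one node for each plant and cell. Its supplies and capacities have a common denominator of polynomial length. By the integrality of network flows, it has an optimum whose stocks are multiples of the reciprocal of that denominator. Each such stock vector has polynomial length. On a tree, the stock vectors at the two ends of a cell determine all the discharges in it.

Now use Savitch's recursion [14]. The best profit between two given stock vectors over a dyadic block of cells is found by trying every stock vector at the midpoint and treating the two halves in turn. The depth is $b$, and each level uses polynomial space. Finally, maximize over the common initial and final vector. ∎

**Proof of Corollary 9 (The investment decision).** Computing both profits to within $c/8$ separates the cases, so the problem is in PSPACE. For hardness, use Theorem 7 with $L=1$ and $c=r\Delta/2$, and the closure of PSPACE under complement. ∎

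**Proof of Proposition 10 (Spillage).** Consider a policy whose plants spill a total volume $\sigma>0$ per cycle. Replace each plant's spillage by a uniform addition to its turbine flow, of the same total volume. The stock bounds are then violated by at most $\sigma$, and the turbine bounds by at most $\sigma/T$.

Put $c_0:=\min_i\min\{k_i/2,\,T(K_i-\bar e_i)\}$. Mix the modified policy with half-full coasting, giving the latter the weight $\min\{1,\sigma/c_0\}$. The result is feasible and has no spillage. Summed over the plants, its turbine flows differ from the original ones in $L^1[0,T]$ by at most $c_1\sigma$, where

$$c_1:=1+\frac{2T}{c_0}\sum_i\bar e_i.$$

At the price $p+p_0$, the change therefore gains at least

$$\sigma\Big(p_0\min_ih_i-3c_1\max_ih_i\Big).$$

This is positive for a $p_0$ computable in polynomial time. One such $p_0$ serves for all the capacities considered in the proof of Theorem 7, since $c_0$ has a common positive lower bound of polynomial length. Likewise, one $p_0$ serves for a neighbourhood of the data in Theorem 5.

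So no optimal policy spills. Without spillage, the constant adds $p_0T\sum_ih_i\bar e_i$ to every profit, and so it changes neither the optimal policies nor the rents. The argument for the troughs uses only price differences and Conditions 1 and 2 for water values, which still hold. ∎
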